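# Representer Theorems for Metric and Preference Learning beyond the Data Span: Sharp Dimension Bounds and Admissible Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint learning of a Mahalanobis metric $A$ and ideal points $u_1,\dots,u_K$ in a Hilbert space. Morteza proved a representer theorem for one user and the penalty $\langle u,Au\rangle$, and observed that the usual argument breaks down for the Hilbert norm. We prove a representer theorem for every lower semicontinuous concave penalty on the spectral measure of the ideal points. If the items span $d$ dimensions, any space of dimension $(K+1)d$ that contains them suffices. This bound is optimal for all $K$ and $d$. We also characterize the penalties for which the span of the items is enough. For $\langle u,f(A)u\rangle$, the condition is operator concavity of $t^2/f(t)$. For one user, the penalty $\langle u,A^pu\rangle$ needs no extra dimension if $1\le p\le2$, and exactly one for every other real $p$. Finally, we give kernelized and exact convex formulations.

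## 1 Introduction

The ideal point model explains a user's choices by distance: of two items, the user prefers the one nearer to a latent point. When the distance is also unknown, it can be learned together with the latent points from paired comparisons [XD20, CMVN22]. To use kernels in this task, one needs a representer theorem that reduces it to finitely many dimensions.

Morteza [Mor25, Theorem 5] gave the first such theorem. For one user and the penalty $\|u\|_A^2=\langle u,Au\rangle$, the problem on a Hilbert space $\mathcal H$ is equivalent to the same problem on the span $V$ of the items. The proof projects $u$ onto $V$ in the inner product defined by $A$. This projection preserves the loss, but it can increase other penalties, including $\|u\|_{\mathcal H}^2$. To our knowledge, no representer theorem for this task covers general penalties.

Directions orthogonal to all the items can lower the penalty, because the metric couples them to $V$. We determine how many such directions may be needed. Our contributions are the following.

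- We prove a representer theorem in dimension $(K+1)\dim V$ for $K$ users, every loss and every concave regularizer, and show that this dimension is optimal (Theorem 3).
- We give a necessary and sufficient condition for $V$ itself to suffice (Theorem 4 and Corollary 5). Morteza's theorem is a special case.
- We find the exact number of extra dimensions for all power penalties of one user (Theorem 6).
- We derive exact convex formulations, including a semidefinite one for the Hilbert norm (Proposition 7).

Section 2 states the problem, and Section 3 relates a model to its restrictions. Section 4 contains the representer theorems and Section 5 their kernelized forms. Section 6 reviews related work and Section 7 concludes. Proofs and background are in the Appendix.

## 2 Metric and Preference Learning Problem in Hilbert Spaces

All spaces are real. Let $J$ be either $(0,\infty)$ or an interval $[\alpha,\beta]$ with $0<\alpha<\beta<\infty$.

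**Definition 1.** A *model* on a Hilbert space $E$ is a pair $(A,U)$, where $A$ is a bounded self-adjoint operator on $E$ with spectrum in $J$, and $U:\mathbb R^K\to E$ is linear. Its ideal points are $u_k=Ue_k$.

For $J=(0,\infty)$, these operators are the generalized Mahalanobis inner products of [Mor25]. A compact $J$ also bounds the distortion of the metric.

**Paired comparisons.** The items $x_1,\dots,x_m\in\mathcal H$ span a space $V$ of dimension $d\ge1$. Observation $i$ consists of a user $k_i$, two items $z_1^i,z_2^i$ and a label $y^i\in\{\pm1\}$. For an arbitrary real-valued loss $\ell$, put
$$L(A,U)=\frac1n\sum_{i=1}^n\ell\big(\|z_1^i-u_{k_i}\|_A^2-\|z_2^i-u_{k_i}\|_A^2,\;y^i\big).$$

**Regularizers.** The *measure* of a model is the $K\times K$ matrix-valued measure $\mu_{A,U}(\Delta)=U^*\mathbf 1_\Delta(A)U$. Thus
$$\int f\,d\mu_{A,U}=\big(\langle u_k,f(A)u_l\rangle\big)_{k,l}.$$
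Let $\mathcal M(J)$ be the cone of finite positive semidefinite $K\times K$ measures with compact support in $J$. Every $\mu\in\mathcal M(J)$ is the measure of a model: take multiplication by $t$ on $L^2(\mu)$, and let $U\xi$ be the constant function $\xi$. Convergence in $\mathcal M(J)$ means weak convergence with supports in a common compact subset of $J$.

**Definition 2.** A *regularizer* is a lower semicontinuous function $\Phi:\mathcal M(J)\to[0,\infty]$. It is *coercive* if, among measures on any fixed compact subinterval, its sublevel sets have bounded mass.

**Remark 1.** A continuous positive semidefinite matrix function $F$ gives the *quadratic regularizer*
$$\Phi(\mu_{A,U})=\int\operatorname{tr}(F\,d\mu_{A,U})=\sum_{k,l}\langle u_k,F_{kl}(A)u_l\rangle .$$
It is linear in $\mu$, hence concave, and it is coercive if $F$ is positive definite. Examples are $\sum_k\|u_k\|^2$, $\sum_k\|u_k\|_A^2$ and $\sum_k\|Au_k\|^2$. The penalty $\sum_k\|u_k\|$ and the trace norm of $U$ are also concave in $\mu$.

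For a closed subspace $E$ with $V\subset E\subset\mathcal H$, and for $\lambda>0$, consider
$$v(E)=\inf_{(A,U)\text{ on }E}\;L(A,U)+\lambda\Phi(\mu_{A,U}).\tag{R$_E$}$$
Extending $A$ by a scalar $c\in J$ on an orthogonal complement changes neither term. Hence $v(\mathcal H)\le v(E)$. Isometries that fix $V$ also preserve both terms. So a model on any space $H'\supset V$ can be moved into $E$ whenever $\dim H'\le\dim E$.

## 3 Measures of Restrictions and Extensions

Let $P$ be the orthogonal projection onto $V$. Following [Mor25], we define the *restriction* of $(A,U)$ to be the model on $V$ given by
$$B=PA|_V,\qquad U_0=B^{-1}PAU.$$
The spectrum of $B$ lies in the convex hull of that of $A$, and $U_0e_k$ is the $A$-orthogonal projection of $u_k$. For $z,z'\in V$,
$$\|z-u_k\|_A^2-\|z'-u_k\|_A^2=\langle z,Bz\rangle-\langle z',Bz'\rangle-2\langle z-z',BU_0e_k\rangle.\tag{1}$$
Thus the loss depends only on the restriction. We next describe how restriction changes the measure.

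Put $a(t)=t$, $b(t)=1$ if $J=(0,\infty)$, and $a(t)=t-\alpha$, $b(t)=\beta-t$ if $J=[\alpha,\beta]$. The affine functions
$$q_s=(1-s)a+sb,\qquad 0<s<1,$$
are positive on $J$.

**Definition 3.** The *profile* of $\mu$ is
$$S_\mu(s)=\int \frac{t^2}{q_s(t)}\,d\mu(t).$$
We write $\nu\preccurlyeq\mu$ if $S_\nu(s)\preceq S_\mu(s)$ in the semidefinite order for all $s\in(0,1)$.

For a model, write $W=AU$ and $\|x\|_s^2=\langle x,q_s(A)x\rangle$. Its profile is $W^*q_s(A)^{-1}W$.

**Lemma 1.** *Let $\mu$ be the measure of a model and $\nu$ that of its restriction. For $\xi\in\mathbb R^K$ and $z=q_s(A)^{-1}W\xi$,*
$$\xi^\top\big(S_\mu(s)-S_\nu(s)\big)\xi=\min_{x\in V}\|z-x\|_s^2.$$
*In particular, $\nu\preccurlyeq\mu$.*

**Lemma 2.** *Let $(B,U_0)$ be a model on $V$ with measure $\nu$, and let $\nu\preccurlyeq\mu$. For every $\theta\in(0,1)$, some model on a separable Hilbert space containing $V$ has measure $\mu$ and restriction $(B,\theta U_0)$. If $J$ is compact, this also holds for $\theta=1$.*

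Both lemmas are proved in Appendix A.1.

**Remark 2.** Lemma 2 is an auxiliary interpolation statement. For $K=1$ and $J=(0,\infty)$, its main step is Ameur's theorem on Hilbert couples [Ame03]. We prove the version we need directly.

## 4 Representer Theorems for Metric and Preference Learning

**A representer theorem on an enlarged span.** The following is our main result.

**Theorem 3.**

1. *Let $\Phi$ be a finite-valued concave regularizer, and let $V\subset E\subset\mathcal H$ with $\dim E\ge(K+1)d$. Then $v(E)=v(\mathcal H)$ for every data set, loss and $\lambda>0$.*

   *If $\Phi$ is also coercive, every model on $\mathcal H$ can be replaced by a model on $E$ with the same restriction and no larger penalty. In that case $(\mathrm R_{\mathcal H})$ has a solution if and only if $(\mathrm R_E)$ has one.*

2. *The dimension is optimal for every $J$ and all $K,d\ge1$. Suppose $\dim\mathcal H\ge(K+1)d$. There are a coercive quadratic regularizer, a data set with $\dim V=d$, and $\lambda>0$ such that, for the squared loss $\ell(r,y)=(r-y)^2$,*
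$$v(E)>v(\mathcal H)\quad\text{whenever }V\subset E\text{ and }\dim E<(K+1)d.$$

*Proof.* See Appendix A.3 and A.4.

**Remark 3.** The extra $Kd$ directions are arbitrary and can be chosen before the labels are seen. Their number does not depend on the regularizer or on the number of comparisons. A direct count of the constraints in (1) and in the Gram matrix of $V$ gives the weaker bound $d(d+1)+Kd$ on the total dimension.

**Representer theorems on the span of the items.** We now determine when no enlargement is needed. Concavity is not assumed here.

**Theorem 4.** *Let $\mathcal H$ be infinite dimensional and let $\Phi$ be a regularizer. The following are equivalent.*

- *(a) $v(V)=v(\mathcal H)$ for every data set, loss and $\lambda>0$.*
- *(b) $v(V)=v(\mathcal H)$ for every data set and $\lambda>0$, with the squared loss.*
- *(c) $\Phi(\nu)\le\Phi(\mu)$ whenever $\nu\preccurlyeq\mu$.*

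*Condition (c) implies (a) in every Hilbert space. Under (c), if the optimal value is finite, a model solves $(\mathrm R_{\mathcal H})$ if and only if its restriction solves $(\mathrm R_V)$ and has the same penalty.*

**Corollary 5.** *Let $f:J\to(0,\infty)$ be continuous. The penalty $\sum_k\langle u_k,f(A)u_k\rangle$ satisfies the conditions of Theorem 4 if and only if $t^2/f(t)$ is operator concave on $J$.*

*Proof.* See Appendix A.5 for both statements.

**Remark 4.** Take $K=1$, $J=(0,\infty)$ and $f(t)=t$. Restriction lowers the penalty by $\|u-U_0e_1\|_A^2$, so every solution has $u\in V$. This recovers [Mor25, Theorem 5]. Other admissible choices on $(0,\infty)$ are $f(t)=t^p$ with $1\le p\le2$, and $f(t)=t^2/(t+c)$ with $c\ge0$.

For powers, the number of extra dimensions is independent of $d$.

**Theorem 6.** *Let $K=1$, $J=(0,\infty)$ and $\dim\mathcal H=\infty$, and use the penalty $\langle u,A^pu\rangle$ with $p\in\mathbb R$. Then $v(E)=v(\mathcal H)$ whenever $\dim E\ge d+1$. The equality $v(V)=v(\mathcal H)$ holds for all data sets, losses and $\lambda$ if and only if $1\le p\le2$.*

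*Proof.* See Appendix A.6.

**An illustrative example.** Let $V$ be the first axis of $\mathbb R^2$, and take
$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad u=(4/5,\,2/5)^\top .$$
The restriction has $B=2$ and ideal point $(1,0)^\top$. Passing to it lowers $\|u\|_A^2$ from $56/25$ to $2$, but raises $\|u\|^2$ from $4/5$ to $1$. So the second axis helps under the Hilbert norm penalty. By Theorem 6, a third axis would not lower the optimal value further.

## 5 Kernelized and Convex Formulations

Let $\mathcal H$ be the reproducing kernel Hilbert space of a strictly positive definite kernel $\mathsf k$ on an infinite set. Let $x_i=\mathsf k(\cdot,\omega_i)$ for distinct inputs $\omega_1,\dots,\omega_m$. Add any $Km$ further distinct inputs, without labels, and put $N=(K+1)m$. For every regularizer in Theorem 3(1), it is enough to optimize over models of the form
$$A=cI+\sum_{i,j=1}^Na_{ij}\,\mathsf k(\cdot,\omega_i)\otimes\mathsf k(\cdot,\omega_j),\qquad u_k=\sum_{i=1}^Nb_{ik}\,\mathsf k(\cdot,\omega_i),$$
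with $c\in J$ fixed. Under Theorem 4(c), one can take $N=m$. The optimal value does not depend on $c$ or on the added inputs, although predictions on new items can.

The extra directions also make the problem convex.

**Proposition 7.** *Let $J=[\alpha,\beta]$ and $\dim\mathcal H=\infty$, and let $\ell$ be convex in its first argument.*

1. *Let $\Phi$ be a convex regularizer. For $\alpha I\preceq B\preceq\beta I$ on $V$ and $W_0:\mathbb R^K\to V$, put*
$$\widehat\Phi(B,W_0)=\inf\{\Phi(\mu):W_0^*q_s(B)^{-1}W_0\preceq S_\mu(s)\text{ for all }s\}.$$
*Then $L(B,B^{-1}W_0)+\lambda\widehat\Phi(B,W_0)$ is jointly convex in $(B,W_0)$, and its infimum is $v(\mathcal H)$.*

2. *For the penalty $\sum_k\|u_k\|^2$, the problem is equivalent to a convex program over symmetric matrices $G,Z$ of size $m+K$. The constraints are*
$$G_{ij}=\langle x_i,x_j\rangle\quad(i,j\le m),\qquad \alpha G\preceq Z\preceq\beta G.$$
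*The penalty is $\sum_kG_{m+k,m+k}$. The first argument of the loss for user $k$ and items $x_i,x_j$ is $Z_{ii}-Z_{jj}-2Z_{i,m+k}+2Z_{j,m+k}$.*

*Proof.* See Appendix A.7.

## 6 Related Works

**Representer theorems.** The classical results are in [KW71, SHS01]. For linear measurements of a vector or matrix, the admissible regularizers were characterized in [AMP09, DS12, AD14]. Our proof of necessity uses the limiting argument with lower semicontinuity from [DS12]. In our setting the observations involve the product $AU$, which leads to a different condition.

**Metric learning and ideal point models.** Kernelized metric learning without ideal points is treated in [CKTK10, TCM+25]. The simultaneous task was studied in Euclidean space by Xu and Davenport [XD20], and for several users by Canal, Mason, Vinayak and Nowak [CMVN22]. The latter bound the Euclidean norms of the ideal points and pass to a convex relaxation in the variables $-2Au_k$. Proposition 7(1) uses their change of variables. The closest work is [Mor25], from which we take the model, the restriction and identity (1).

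**Interpolation and dilation.** For $K=1$ and $J=(0,\infty)$, the profile is a rescaled quadratic Peetre functional. Ameur [Ame03] showed that exact interpolation between Hilbert couples is equivalent to monotonicity in that functional. Donoghue [Don67] described the exact quadratic interpolation norms through Löwner's theory. Theorem 4 and Corollary 5 are learning counterparts of these two results. For finite-dimensional dilations obtained by convexity, see [HL19]. To reach the sharp bound in Theorem 3, we borrow the maximal controlled invariant subspace from linear control theory [Won85].

## 7 Conclusion

With a concave regularizer, simultaneous metric and preference learning reduces to dimension $(K+1)d$, and no smaller dimension works in general. It reduces to the span of the items exactly when the regularizer is monotone in the profile.

Our lower bounds choose the items freely in $\mathcal H$, so a particular kernel may admit more regularizers. For $K>1$, the extremal regularizer in Theorem 3 couples the users. We have not determined the optimal dimension when all users carry the same separate penalty, and we have not treated additional penalties on the metric alone.

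# Appendix

## A Proofs of Main Results

### A.1 Restrictions and extensions

**Proof of Lemma 1.** Since $q_s$ is affine, $Pq_s(A)|_V=q_s(B)$. Put $W_0=BU_0=PW$. For $x\in V$,
$$\|z-x\|_s^2=\xi^\top S_\mu(s)\xi-2\langle x,W_0\xi\rangle+\langle x,q_s(B)x\rangle .$$
The minimum of the last two terms is $-\langle W_0\xi,q_s(B)^{-1}W_0\xi\rangle=-\xi^\top S_\nu(s)\xi$. ∎

**Proof of Lemma 2.** Let $(A_1,U_1)$ be the model on $H_1=L^2(\mu)$. Put $W_1=A_1U_1$ and $W_0=BU_0$. For $\varepsilon\ge0$, let $\mathcal T_\varepsilon$ be the set of linear maps $T:V\to H_1$ with
$$T^*a(A_1)T\preceq a(B)+\varepsilon I,\qquad T^*b(A_1)T\preceq b(B)+\varepsilon I.$$
These sets are closed and convex. They are bounded because the constant $1$ is a nonnegative combination of $a$ and $b$. Hence they are weakly compact.

*Step 1: some $T\in\mathcal T_0$ satisfies $T^*W_1=W_0$.* By compactness, it suffices to find such a map in $\mathcal T_\varepsilon$ for each $\varepsilon>0$. The set $\{T^*W_1:T\in\mathcal T_\varepsilon\}$ is compact and convex. By separation, it suffices to prove, for each $Y:\mathbb R^K\to V$, that
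$$h:=\max_{T\in\mathcal T_\varepsilon}2\operatorname{tr}(Y^*T^*W_1)\ge2\operatorname{tr}(Y^*W_0).$$

The map $T=0$ is strictly feasible. By Lagrange duality (B.1), there are $M_0,M_1\succeq0$ on $V$ with
$$h\ge\operatorname{tr}M_0a(B)+\operatorname{tr}M_1b(B)+\sup_T\Lambda(T),\tag{2}$$
where
$$\Lambda(T)=2\operatorname{tr}(Y^*T^*W_1)-\operatorname{tr}M_0T^*a(A_1)T-\operatorname{tr}M_1T^*b(A_1)T.$$
Fix $\eta>0$. Adding small positive multiples of $I$ to $M_0$ and $M_1$ does not increase $\Lambda$. So we may assume that both are positive definite, with $h+\eta$ in place of $h$ in (2).

Simultaneous diagonalization gives a basis $g_1,\dots,g_d$ of $V$ and numbers $s_i\in(0,1)$ such that
$$M_0=\sum_i(1-s_i)\,g_i\otimes g_i,\qquad M_1=\sum_is_i\,g_i\otimes g_i.$$
Write $Y=\sum_ig_i\xi_i^\top$. Then
$$\Lambda(T)=\sum_i\Big(2\langle Tg_i,W_1\xi_i\rangle-\langle Tg_i,q_{s_i}(A_1)Tg_i\rangle\Big).$$
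The vectors $Tg_i$ can be chosen independently, so
$$\sup_T\Lambda(T)=\sum_i\xi_i^\top S_\mu(s_i)\xi_i\ge\sum_i\xi_i^\top S_\nu(s_i)\xi_i\ge\sum_i\Big(2\langle g_i,W_0\xi_i\rangle-\langle g_i,q_{s_i}(B)g_i\rangle\Big).$$
The last sum equals $2\operatorname{tr}(Y^*W_0)-\operatorname{tr}M_0a(B)-\operatorname{tr}M_1b(B)$. Hence $h+\eta\ge2\operatorname{tr}(Y^*W_0)$. Let $\eta\to0$.

*Step 2: completion to an isometry.* Replace $T$ by $\theta T$, which is still in $\mathcal T_0$. Put $D=I-T^*T$ and $D'=B-T^*A_1T$. If $J$ is compact, the constraints say that $\alpha D\preceq D'\preceq\beta D$, and in particular $D\succeq0$. If $J=(0,\infty)$, then $\theta<1$ makes $D$ and $D'$ positive definite. In both cases $D'=D^{1/2}A_2D^{1/2}$ for some self-adjoint $A_2$ on $V$ with spectrum in $J$.

Embed $V$ isometrically in $H_1\oplus V$ by $x\mapsto(Tx,D^{1/2}x)$. The model $A=A_1\oplus A_2$, $U=(U_1,0)$ has measure $\mu$. It satisfies $PA|_V=T^*A_1T+D'=B$ and $PAU=T^*W_1=\theta W_0$. ∎

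### A.2 Data that determine a restriction

**Lemma 8.** *Let $(B,U_0)$ be a model on $V$. There is a data set whose items span $V$ such that, for the squared loss, $L(B,U_0)=0$, and every sequence of models on $V$ with loss tending to zero converges to $(B,U_0)$. The measures of such a sequence converge as well.*

*Proof.* Let $g_1,\dots,g_d$ be a $B$-orthonormal basis, and let $u_k=U_0e_k$. Give user $k$ the pairs $(u_k+g,u_k)$ with label $1$, where $g$ runs over the vectors $\pm g_i$ and $(g_i+g_j)/\sqrt2$, $i<j$. For a model $(B',U')$ on $V$, the corresponding difference of squared distances is
$$\langle g,B'g\rangle+2\langle g,B'(u_k-u_k')\rangle.$$
It equals $1$ at $(B,U_0)$.

Suppose all these numbers tend to $1$. The choices $\pm g_i$ give $\langle g_i,B'g_i\rangle\to1$ and $B'(u_k-u'_k)\to0$. The other choices then give $\langle g_i,B'g_j\rangle\to0$ for $i\neq j$. Hence $B'\to B$ and $u_k'\to u_k$. The measures converge by continuity of the functional calculus. ∎

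### A.3 The upper bound in Theorem 3

The main step is a dimension bound for extreme points.

**Proposition 9.** *Let $J=[\alpha,\beta]$, and let $(B,U_0)$ be a model on $V$ with measure $\nu$. Let $\mu$ be an extreme point of*
$$\mathcal C_\nu=\{\mu'\in\mathcal M(J):\nu\preccurlyeq\mu'\}.$$
*Then some model on a space of dimension at most $(K+1)d$ containing $V$ has measure $\mu$ and restriction $(B,U_0)$.*

*Proof.* Lemma 2 gives a model $(A,U)$ with this measure and restriction. Let $\mathcal K$ be the closed span of the vectors $A^jU\xi$, $j\ge0$. It is invariant under $A$. Compressing $A$ to $H'=V+\mathcal K$ therefore changes neither the measure nor the restriction. We work on $H'$ and bound its dimension.

*Step 1: a consequence of extremality.* Call a subspace $V'\subset V$ *sufficient* if there is a constant $\kappa$ such that
$$\min_{x\in V'}\|z-x\|_s^2\le\kappa\min_{x\in V}\|z-x\|_s^2\tag{3}$$
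for all $s\in(0,1)$, $\xi\in\mathbb R^K$ and $z=q_s(A)^{-1}W\xi$.

Let $V'$ be sufficient. Let $C$ be a bounded self-adjoint operator that commutes with $A$ and satisfies
$$\langle x,Cx'\rangle=\langle x,CAx'\rangle=\langle x,CW\xi\rangle=0\qquad(x,x'\in V',\ \xi\in\mathbb R^K).\tag{4}$$
We claim that $\langle h,Ch'\rangle=0$ for all $h,h'\in\mathcal K$.

The symmetric matrix measure $\delta(\Delta)=U^*C\mathbf 1_\Delta(A)U$ satisfies $-\|C\|\mu\preceq\delta\preceq\|C\|\mu$. For $z$ as above and any $x\in V'$, (4) gives
$$\xi^\top S_\delta(s)\xi=\langle z,Cq_s(A)z\rangle=\langle z-x,Cq_s(A)(z-x)\rangle.$$
Since $C$ commutes with $q_s(A)$, this is at most $\|C\|\,\|z-x\|_s^2$ in absolute value. By (3) and Lemma 1,
$$|\xi^\top S_\delta(s)\xi|\le\kappa\|C\|\,\xi^\top\big(S_\mu(s)-S_\nu(s)\big)\xi.$$
Thus $\mu\pm\varepsilon\delta\in\mathcal C_\nu$ for small $\varepsilon>0$, and extremality forces $\delta=0$. The entries of the moments of $\delta$ are the numbers $\langle A^iu_k,CA^ju_l\rangle$, so the claim follows.

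*Step 2: $H'$ is finite dimensional.* The space $V$ is sufficient. For $V'=V$ and $C=\pi(A)$, condition (4) consists of finitely many linear equations on the polynomial $\pi$. Choose a nonzero solution. By Step 1, $\pi(A)$ vanishes on $\mathcal K$. Hence $\dim\mathcal K\le K\deg\pi$.

*Step 3: a sufficient subspace with an invariance property.* Choose $\gamma\in(\alpha,\beta)$ outside the spectrum of $A$. Put $X=(A-\gamma)^{-1}$ and $R=XW$. Define
$$V^0=V,\qquad V^{j+1}=\{x\in V^j:Xx\in V^j+\operatorname{ran}R\}.$$
This decreasing sequence stabilizes after finitely many steps at a space $V_*$ with
$$XV_*\subset V_*+\operatorname{ran}R.\tag{5}$$

We show by induction that every $V^j$ is sufficient. The space $V^{j+1}$ is the kernel of a linear map from $V^j$ to $H'/(V^j+\operatorname{ran}R)$. So there is a constant $c_j$ with
$$\operatorname{dist}(x,V^{j+1})\le c_j\operatorname{dist}(Xx,V^j+\operatorname{ran}R)\qquad(x\in V^j),$$
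where distances are in the Hilbert norm. Since $q_s(t)=q_s(\gamma)+(1-2s)(t-\gamma)$,
$$Xq_s(A)(x-z)=q_s(\gamma)Xx+(1-2s)x-R\xi .$$
We have $q_s(\gamma)\ge\min(\gamma-\alpha,\beta-\gamma)$ and $0\preceq q_s(A)\preceq(\beta-\alpha)I$. Therefore, for $x\in V^j$,
$$\operatorname{dist}(x,V^{j+1})\le\frac{c_j\|X\|}{q_s(\gamma)}\|q_s(A)(x-z)\|\le c_j'\|x-z\|_s,$$
with $c_j'$ independent of $s$, $\xi$ and $x$. The triangle inequality gives
$$\min_{x'\in V^{j+1}}\|z-x'\|_s\le\big(1+c_j'\sqrt{\beta-\alpha}\big)\min_{x\in V^j}\|z-x\|_s .$$
This completes the induction. In particular, $V_*$ is sufficient.

*Step 4: an injective linear map.* Since $\operatorname{ran}R\subset\mathcal K$, (5) shows that $E_*=V_*+\mathcal K$ is invariant under $X$, and hence under $A$. Let $V_1$ be the largest $X$-invariant subspace of $V_*$. Put
$$V_2=V_*\ominus V_1,\qquad E_2=E_*\ominus V_1,\qquad r=\dim V_2.$$
Let $\iota:\mathbb R^r\to H'$ be an isometry onto $V_2$, and let $\Pi$ be the orthogonal projection onto $V_1^\perp$. Since $\Pi$ commutes with $X$, (5) gives matrices $M\in\mathbb R^{r\times r}$ and $N\in\mathbb R^{K\times r}$ with
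$$X\iota=\iota M+\Pi RN.\tag{6}$$

Fix an orthonormal eigenbasis of $X|_{E_2}$. Let $\mathcal D$ be the space of operators that are diagonal in this basis and vanish on $E_2^\perp$. Its dimension is $\dim E_2$. To $D\in\mathcal D$ associate
$$Q=\iota^*D\iota,\qquad Y=\iota^*DR.$$
Then $Q$ is symmetric. By (6), $QM+YN=\iota^*DX\iota$ is symmetric too.

The map $D\mapsto(Q,Y)$ is injective. Indeed, suppose $Q=0$ and $Y=0$, and put $C=DX$. Then $\iota^*C\iota=0$, $CA=D+\gamma C$ and $CW=DR$. Also $C$ and $D$ vanish on $V_1$. So $C$ satisfies (4) with $V'=V_*$. Its bilinear form vanishes on $V_*\times V_*$, and by Step 1 on $\mathcal K\times\mathcal K$.

For $x\in V_*$ we have $A^jx\in V_*+\mathcal K$, and hence
$$\langle x,CA^jW\xi\rangle=\langle A^jx,CW\xi\rangle=0.$$
The vectors $A^jW\xi$ span $A\mathcal K=\mathcal K$, so the form vanishes on $V_*\times\mathcal K$ as well. It therefore vanishes on $E_*\times E_*$. This gives $C=0$ and $D=0$.

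*Step 5: counting dimensions.* Consider the linear map
$$(Q,Y)\longmapsto\text{the skew-symmetric part of }QM+YN,$$
defined for all symmetric $Q\in\mathbb R^{r\times r}$ and all $Y\in\mathbb R^{r\times K}$. We claim that it is onto the skew-symmetric matrices.

Let a skew-symmetric $\Sigma$ be orthogonal to its image. Varying $Y$ gives $N\Sigma=0$. Varying $Q$ shows that $M\Sigma$ is skew-symmetric, that is, $M\Sigma=\Sigma M^\top$. By (6),
$$X\iota\Sigma=\iota\Sigma M^\top.$$
So the range of $\iota\Sigma$ is an $X$-invariant subspace of $V_2$. By maximality of $V_1$ it is zero. Hence $\Sigma=0$, which proves the claim.

By Step 4, $\mathcal D$ embeds in the kernel of this map. Therefore
$$\dim E_2\le\frac{r(r+1)}2+Kr-\frac{r(r-1)}2=(K+1)r.$$
Finally, $H'=V+E_2$ and $V_2\subset V\cap E_2$. Hence $\dim H'\le d+Kr\le(K+1)d$. ∎

**Proof of Theorem 3(1).** First let $\Phi$ be coercive. Fix a model on $\mathcal H$, and let $\nu$ be the measure of its restriction. Choose an interval $[\alpha,\beta]\subset J$ that contains the spectrum of its metric, and form $\mathcal C_\nu$ for this interval. This set is closed and convex. By Lemma 1 it contains the measure of the given model.

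By coercivity and lower semicontinuity, the minimizers of $\Phi$ on $\mathcal C_\nu$ form a nonempty weakly compact set. Among them, choose $\mu$ to maximize
$$\sum_{j\ge0}(2\beta)^{-2j}\Big\|\int t^j\,d\mu\Big\|_F^2 .$$
This function is continuous on bounded sets. It is strictly convex because moments determine a measure on $[\alpha,\beta]$.

If $\mu$ were the midpoint of two distinct elements of $\mathcal C_\nu$, concavity would make both of them minimizers of $\Phi$. This contradicts the choice of $\mu$. So $\mu$ is extreme. Proposition 9 gives a model that fits into $E$, has the same restriction, and has no larger penalty. By (1), it has the same loss. This proves all the assertions in the coercive case.

For general $\Phi$, apply the coercive case to $\Phi(\mu)+\varepsilon\operatorname{tr}\mu(J)$. For every model on $\mathcal H$ we obtain
$$v(E)\le L(A,U)+\lambda\Phi(\mu_{A,U})+\lambda\varepsilon\operatorname{tr}U^*U.$$
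Let $\varepsilon\to0$ and take the infimum over models. ∎

### A.4 The lower bound in Theorem 3

**Proof of Theorem 3(2).** Let $N=(K+1)d$. Choose distinct $s_1,\dots,s_d\in(0,1)$ and distinct interior points $t_1,\dots,t_N$ of $J$. Partition $\{1,\dots,N\}$ into a set $I_1$ of size $2d$ and sets $I_2,\dots,I_K$ of size $d$. Define $w_j\in\mathbb R^K$ by
$$w_j=e_1\quad(j\in I_1),\qquad w_j=e_1+e_k\quad(j\in I_k,\ k\ge2).$$

*The data.* On $\mathbb R^N\subset\mathcal H$, let $A=\operatorname{diag}(t_j)$, let $W$ have rows $w_j^\top$, and put $U=A^{-1}W$. Let $\mu$ be the measure of this model. Let $V$ be spanned by the vectors
$$q_{s_i}(A)^{-1}We_1=\big(1/q_{s_i}(t_j)\big)_{j=1}^N,\qquad 1\le i\le d.$$
They are independent by (B.2). Let $\nu$ be the measure of the restriction to $V$, and use the data that Lemma 8 provides for this restriction. Lemma 1 gives $S_\mu(s_i)_{11}=S_\nu(s_i)_{11}$ for every $i$.

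*The regularizer.* Choose continuous functions $\chi_j$ with values in $[0,1]$ and disjoint compact supports in the interior of $J$, such that $\chi_j(t)=1$ exactly at $t=t_j$. Put
$$\Gamma(t)=I-\sum_j\chi_j(t)\frac{w_jw_j^\top}{\|w_j\|^2},\qquad \Theta(t)=\Gamma(t)+\sum_{i=1}^d\frac{e_1e_1^\top}{q_{s_i}(t)}.$$
The matrix $\Gamma(t)$ is positive definite except at the points $t_j$, where it is semidefinite with kernel $\mathbb Rw_j$.

Let $\bar J$ be the closure of $J$ in $[0,\infty]$. The functions $\Gamma$, $\Theta$ and $1/q_s$ extend continuously to $\bar J$. Since $e_1^\top w_j=1$, the matrix $\Theta$ is positive definite on all of $\bar J$. Let $\Phi$ be the quadratic regularizer with $F(t)=t^2\Theta(t)$. Then
$$\Phi(\mu)=\sum_iS_\nu(s_i)_{11}=:\tau,\qquad v(\mathcal H)\le\lambda\tau.$$

*A uniqueness statement.* The measure $\sigma_0=t^2\mu=\sum_jw_jw_j^\top\delta_{t_j}$ satisfies
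$$D_\sigma(s):=\int\frac{d\sigma}{q_s}-S_\nu(s)\succeq0\quad(0<s<1),\qquad\int\operatorname{tr}(\Theta\,d\sigma)\le\tau.\tag{7}$$
We claim that no other finite positive semidefinite measure $\sigma$ on $\bar J$ does.

Suppose $\sigma$ satisfies (7). Its second condition reads
$$\int\operatorname{tr}(\Gamma\,d\sigma)+\sum_iD_\sigma(s_i)_{11}\le0.$$
All terms are nonnegative, so all vanish. It follows that $\sigma-\sigma_0=\sum_jc_jw_jw_j^\top\delta_{t_j}$ for some real $c_j$. Since $D_\sigma\succeq0$ and $D_\sigma(s_i)_{11}=0$, we also have $D_\sigma(s_i)e_1=0$ and $D_\sigma'(s_i)_{11}=0$. The same identities hold for $\sigma_0$, and we subtract them.

For $k\ge2$, the $(k,1)$ entries show that $\sum_{j\in I_k}c_j/q_s(t_j)$ vanishes at $s_1,\dots,s_d$. By (B.2), $c_j=0$ on $I_k$. The $(1,1)$ entries then show that $\sum_{j\in I_1}c_j/q_s(t_j)$ has $d$ double zeros. By (B.2), $c_j=0$ on $I_1$. Thus $\sigma=\sigma_0$.

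*Conclusion.* Suppose the assertion fails along a sequence $\lambda_n\to0$. Then there are models on spaces of dimension less than $N$ with objective at most $\lambda_n\tau+\lambda_n^2$. Their measures $\mu_n$ have at most $N-1$ support points and satisfy $\Phi(\mu_n)\le\tau+\lambda_n$. Their losses tend to zero. By Lemma 8, the measures $\nu_n$ of their restrictions tend to $\nu$.

Since $\Theta$ is uniformly positive definite, the measures $t^2\mu_n$ have bounded mass. A subsequence converges weakly on $\bar J$ to a measure $\sigma$ with at most $N-1$ support points. As $\nu_n\preccurlyeq\mu_n$, the limit satisfies (7). So $\sigma=\sigma_0$, which has $N$ support points. This contradiction proves the assertion for all sufficiently small $\lambda$. ∎

### A.5 Admissible regularizers

**Proof of Theorem 4.** Assume (c). By (1) and Lemma 1, restriction preserves the loss and does not increase the penalty. This proves (a). The objective of any model is at least that of its restriction, which is at least $v(V)=v(\mathcal H)$. This gives the description of the solutions. Clearly (a) implies (b).

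Assume (b), and let $\nu\preccurlyeq\mu$ with $\Phi(\mu)<\infty$. First suppose that $\nu$ has finite support. It is then the measure of a model $(B,U_0)$ on a nonzero finite-dimensional $V\subset\mathcal H$. Fix $\theta\in(0,1)$, and take the data of Lemma 8 for $(B,\theta U_0)$. By Lemma 2, some model on $\mathcal H$ has zero loss and measure $\mu$. Hence
$$v(V)=v(\mathcal H)\le\lambda\Phi(\mu).$$

For each $\lambda$, choose a model on $V$ with objective at most $\lambda\Phi(\mu)+\lambda^2$. Its penalty is at most $\Phi(\mu)+\lambda$. As $\lambda\to0$, its loss tends to zero, so its measure tends to $\theta^2\nu$. Lower semicontinuity gives $\Phi(\theta^2\nu)\le\Phi(\mu)$. Letting $\theta\to1$ gives $\Phi(\nu)\le\Phi(\mu)$.

For general $\nu$, take its model $(A,U)$ on $L^2(\nu)$. Choose increasing finite-dimensional subspaces with dense union, and let $P_n$ be their orthogonal projections. The restrictions to these subspaces have finitely supported measures $\nu_n\preccurlyeq\nu\preccurlyeq\mu$. Their ideal points converge to those of $U$, and $P_nAP_n\to A$ strongly. Hence all moments of $\nu_n$ converge to those of $\nu$. The supports lie in the convex hull of the spectrum of $A$, so $\nu_n\to\nu$. Therefore $\Phi(\nu)\le\liminf\Phi(\nu_n)\le\Phi(\mu)$. ∎

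**Proof of Corollary 5.** Put $g(t)=t^2/f(t)$. With $w=Au$, the penalty of one user is $\langle w,g(A)^{-1}w\rangle$. By Theorem 4 and Lemma 1, the conditions of that theorem hold exactly when restriction never increases the penalty. This means that
$$\langle w,g(A)^{-1}w\rangle\ge\langle Pw,g(B)^{-1}Pw\rangle\tag{8}$$
for all $A$, $V$ and $w$.

If $g$ is operator concave, then $Pg(A)|_V\preceq g(B)$ by (B.3). Hence
$$\langle w,g(A)^{-1}w\rangle\ge\sup_{x\in V}\big(2\langle x,w\rangle-\langle x,g(A)x\rangle\big)\ge\langle Pw,g(B)^{-1}Pw\rangle.$$

Conversely, apply (8) to $w=g(A)x$ with $x\in V$. Its left side is $\langle x,g(A)x\rangle$. Its right side is at least $2\langle x,g(A)x\rangle-\langle x,g(B)x\rangle$. Thus $Pg(A)|_V\preceq g(B)$. Take $A=A_1\oplus A_2$ with matrices $A_1,A_2$ of equal size, and $V=\{(\sqrt\theta\,x,\sqrt{1-\theta}\,x)\}$. The inequality becomes
$$\theta g(A_1)+(1-\theta)g(A_2)\preceq g\big(\theta A_1+(1-\theta)A_2\big).\qquad∎$$

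### A.6 Power penalties

**Proof of Theorem 6.** By Corollary 5 and (B.3), the span $V$ always suffices exactly when $1\le p\le2$. It remains to show that one extra dimension suffices when $p\notin[1,2]$.

Fix a model, and choose $[\alpha,\beta]\subset(0,\infty)$ that contains the spectrum of its metric in its interior. Form profiles for this interval. Let $\nu$ be the measure of the restriction. Then $S_\nu$ extends continuously to $[0,1]$.

As in A.3, there is a minimizer $\mu$ of $\Phi$ on $\mathcal C_\nu$ that is the measure of a finite-dimensional model $(A,u)$ on $V+\mathcal K$ with the given restriction. Since $K=1$, the dimension $N$ of $\mathcal K$ equals the number of atoms of $\mu$. It suffices to prove that $\dim(V\cap\mathcal K)\ge N-1$.

*A dual certificate.* Put $\varphi(t)=t^{p-2}$. Consider the infimum of $\int\varphi\,d\sigma$ over finitely supported positive measures $\sigma$ on $(\alpha,\beta)$, subject to
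$$\int\frac{d\sigma}{q_s}\ge S_\nu(s)\qquad(0\le s\le1).$$
This infimum is at least $\Phi(\mu)$, because $t^{-2}\sigma\in\mathcal C_\nu$. A large point mass is strictly feasible. Apply (B.1) with constraint space $C[0,1]$. We obtain a finite positive measure $\rho$ on $[0,1]$ with
$$\psi(t):=\int\frac{d\rho(s)}{q_s(t)}\le\varphi(t)\quad(\alpha<t<\beta),\qquad\int S_\nu\,d\rho\ge\Phi(\mu).$$
Since $\varphi$ is bounded on $[\alpha,\beta]$, the measure $\rho$ has no atom at $0$ or $1$. By Fatou's lemma, $\psi\le\varphi$ also at $\alpha$ and $\beta$. Therefore
$$\Phi(\mu)=\int\varphi\,t^2d\mu\ge\int\psi\,t^2d\mu=\int S_\mu\,d\rho\ge\int S_\nu\,d\rho\ge\Phi(\mu).$$
Equality holds throughout. So $\varphi=\psi$ at every atom of $\mu$, and $S_\mu=S_\nu$ on $\operatorname{supp}\rho\cap(0,1)$.

*Counting zeros.* Let $j$ be the number of points of $\operatorname{supp}\rho\cap(0,1)$, possibly infinite. For each such point $s$, Lemma 1 gives $q_s(A)^{-1}Au\in V\cap\mathcal K$. All coordinates of $Au$ in an eigenbasis of $A|_{\mathcal K}$ are nonzero. Hence (B.2) gives
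$$\dim(V\cap\mathcal K)\ge\min(j,N).$$

If $j\ge N$, we are done. If $j=0$, then $\psi=0<\varphi$, so $N=0$. In the remaining case, $\rho$ consists of $j\ge1$ atoms $s_i$. Then $\psi=\pi_1/\pi_2$, where $\pi_2=\prod_iq_{s_i}$ and $\deg\pi_1\le j-1$. The function $\varphi\pi_2-\pi_1$ is a combination of at most $2j+1$ real powers of $t$.

This function is not identically zero. Otherwise $t^{p-2}$ would be rational, bounded at infinity, and have only simple poles, which forces $p\in\{1,2\}$. By (B.4), it has at most $2j$ positive zeros, counted with multiplicity. Every atom of $\mu$ is a zero. Those in $(\alpha,\beta)$ are at least double, because $\varphi\ge\psi$. Thus $2N-2\le2j$, and $\dim(V\cap\mathcal K)\ge N-1$. ∎

### A.7 Convex formulations

**Proof of Proposition 7.** (1) By Lemmas 1 and 2, the measures in the definition of $\widehat\Phi(B,W_0)$ are exactly those of the models on $\mathcal H$ with restriction $(B,B^{-1}W_0)$. Together with (1), this identifies the infimum. The constraint is equivalent to
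$$\begin{pmatrix}q_s(B)&W_0\\W_0^*&S_\mu(s)\end{pmatrix}\succeq0\qquad(0<s<1).$$
This matrix is affine in $(B,W_0,\mu)$, so minimizing the convex function $\Phi$ over $\mu$ gives a convex function of $(B,W_0)$. The loss is convex by (1).

(2) Given a model, let $G$ and $Z$ be the Gram matrices of $x_1,\dots,x_m,u_1,\dots,u_K$ for $\langle\cdot,\cdot\rangle$ and $\langle\cdot,A\,\cdot\rangle$. They are feasible and have the same objective.

Conversely, let $G,Z$ be feasible. Then $(\beta-\alpha)G\succeq0$. So $G$ is the Gram matrix of the items and some vectors $u_1,\dots,u_K\in\mathcal H$. Since $\ker G\subset\ker Z$, the matrix $Z$ defines a symmetric form on the span of these $m+K$ vectors. Its operator has spectrum in $[\alpha,\beta]$. Extending it by a scalar gives a model with the same objective. ∎

## B Background

**(B.1) Lagrange duality** [Lue69, §8.6, Theorem 1]. Let $f$ be a real convex function on a convex subset $\Omega$ of a vector space. Let $G$ be a convex map from $\Omega$ to a normed space ordered by a closed convex cone. Suppose that $-G(x)$ lies in the interior of the cone for some $x\in\Omega$, and that $\inf\{f(x):G(x)\le0\}$ is finite. Then this infimum equals $\inf_\Omega(f+\zeta\circ G)$ for some continuous positive linear functional $\zeta$.

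**(B.2) Cauchy systems.** Let $h_1,\dots,h_n$ be pairwise nonproportional affine functions that have no zero on an interval. A nontrivial combination $\sum_jc_j/h_j$ has at most $n-1$ zeros there, counted with multiplicity. Indeed, the poles are distinct and at most one $h_j$ is constant, so the combination is not identically zero. Its numerator has degree at most $n-1$. This applies to $s\mapsto q_s(t_j)$ for distinct $t_j\in J$, and to $t\mapsto q_{s_j}(t)$ for distinct $s_j\in(0,1)$.

**(B.3) Operator concavity.** A continuous function $g$ on $J$ is *operator concave* if $A\mapsto g(A)$ is concave in the semidefinite order on symmetric matrices of every size with spectrum in $J$. Such a function satisfies $Pg(A)|_V\preceq g(PA|_V)$ for every bounded self-adjoint $A$ with spectrum in $J$ [Dav57, HP03]. The function $t^r$ is operator concave on $(0,\infty)$ exactly when $0\le r\le1$ [Bha97, Chapter V].

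**(B.4) Sums of powers.** A nontrivial combination of $n$ distinct real powers of $t$ has at most $n-1$ zeros in $(0,\infty)$, counted with multiplicity. This follows by induction: divide by one of the powers, differentiate, and apply Rolle's theorem.
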